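# Linear Convergence of the Inertial Contraction-Type Method Without Lipschitz Continuity: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the continuous monotone operators $\mathcal B$ for which the inertial contraction-type method with Armijo backtracking solves $0\in(\mathcal A+\mathcal B)u$ at a linear rate, uniformly over the maximal $\beta$-strongly monotone operators $\mathcal A$. In a real Hilbert space of dimension at least two, this happens if and only if the increments of $\mathcal B+\beta I$ make a uniformly acute angle with the increments of the variable. The condition holds for all Lipschitz operators, and also for some operators that are not Lipschitz on any ball. When it fails, a piecewise affine $\mathcal A$ makes the method stall for any prescribed number of iterations. The same characterization holds for Tseng's method. We also show that the angle determines the optimal linear factor, and that continuity of $\mathcal B$ alone does not give linear convergence.

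**Keywords:** Monotone inclusion; Projection and contraction method; Inertial method; Armijo line search; $\delta$-monotone operator; Linear convergence

**Mathematics Subject Classification:** 47J25; 47H05; 65K15; 30C65

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $\mathcal A:\mathcal H\rightrightarrows\mathcal H$ be maximal monotone, and let $\mathcal B:\mathcal H\to\mathcal H$ be monotone and continuous. Variational inequalities, saddle point problems and composite minimization all lead to the problem
$$\text{find } u^*\in\mathcal H \text{ such that } 0\in(\mathcal A+\mathcal B)u^*.\tag{1}$$
The forward-backward method [12] iterates the map $J_{\lambda\mathcal A}(I-\lambda\mathcal B)$, where $J_{\lambda\mathcal A}=(I+\lambda\mathcal A)^{-1}$, and its standard analysis needs $\mathcal B$ to be cocoercive. Tseng [19] avoided this assumption with the scheme
$$v_k=J_{\lambda_k\mathcal A}(u_k-\lambda_k\mathcal Bu_k),\qquad u_{k+1}=v_k-\lambda_k(\mathcal Bv_k-\mathcal Bu_k),\tag{2}$$
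in which $\lambda_k$ is found by backtracking. The projection and contraction methods of He [9] and of Zhang and Wang [20] move in the same direction as (2), with a length given by a projection. Recent line search methods for non-Lipschitz $\mathcal B$ appear in [3, 16].

Under strong monotonicity, linear rates are usually derived from a positive lower bound on the step sizes. Such a bound is available when $\mathcal B$ is Lipschitz [19], locally Lipschitz in finite dimension (Lu and Mei [13]), or $(L_0,L_1)$-Lipschitz (Greenberg and Loizou [7]). In all these cases $\mathcal B$ is Lipschitz on bounded sets. For strongly convex minimization with Hölder continuous gradient terms, the complexity bounds are instead powers of the inverse accuracy [6].

Recently, Babu, Irfan, Yao and Zhao [4] combined the contraction step with inertia and backtracking. They stated a linear rate for strongly monotone $\mathcal A$ and merely continuous monotone $\mathcal B$. Their argument also uses a positive lower bound on the step sizes. Example 3 below shows that both this bound and the linear rate can fail. This raises the following question.

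> *For exactly which $\mathcal B$ does the method converge linearly, with a guarantee valid for every strongly monotone $\mathcal A$ of a given modulus?*

The answer (Theorem 3) is that, for some constant $K$,
$$\|\mathcal Bx-\mathcal By\|\,\|x-y\|\le K\big(\langle\mathcal Bx-\mathcal By,x-y\rangle+\|x-y\|^2\big)\qquad\forall x,y\in\mathcal H.\tag{3}$$
Without the inner product, (3) would be Lipschitz continuity. With it, (3) says that $\mathcal B+I$ is $\delta$-monotone, a notion due to Sobolevskii and studied in quasiconformal geometry [10, 11].

Our proof of sufficiency uses no lower bound on the step sizes. It applies a theorem of Kovalev [10] to the last *rejected* trial point, and obtains linear convergence even for nowhere locally Lipschitz operators. Necessity is the harder part. One has to exclude an occasional long step, although nothing is known about $\mathcal B$ beyond monotonicity and continuity.

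The closest converse results that we know are due to Luke, Teboulle and Thao [14] and to Alimisis [1]. They derive a growth condition for one fixed problem from a contraction estimate for each step. Here the conclusion is a condition on $\mathcal B$ alone, and it follows from any uniform progress after any fixed number of steps.

Section 2 collects preliminaries. Sections 3 and 4 prove sufficiency and necessity. Section 5 identifies the optimal linear factor under (3), and Section 6 contains examples.

## 2 Preliminaries

Throughout, $\dim\mathcal H\ge2$, the operator $\mathcal B:\mathcal H\to\mathcal H$ is monotone and continuous, $\beta>0$, and
$$F:=\mathcal B+\beta I.$$
We write $\mathcal M_\beta$ for the class of maximal monotone operators that are $\beta$-strongly monotone. For $\mathcal A\in\mathcal M_\beta$, problem (1) has exactly one solution $u^*$ [5, Chapters 23 and 25]. The open ball with centre $x$ and radius $r$ is $U(x,r)$. By monotonicity,
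$$\|\mathcal Bx-\mathcal By\|\le\|Fx-Fy\|\le\|\mathcal Bx-\mathcal By\|+\beta\|x-y\|.\tag{4}$$

**Definition 1.** Let $\delta\in(0,1]$. A map $G$ is *$\delta$-monotone* on a convex set $U$ if
$$\langle Gx-Gy,x-y\rangle\ge\delta\|Gx-Gy\|\,\|x-y\|\qquad\forall x,y\in U.$$
We say that $\mathcal B$ satisfies the *angle condition* on $U$ if $F$ is $\delta$-monotone on $U$ for some $\delta>0$.

**Remark 1.** By (4), the angle condition is equivalent to the validity of (3) on $U$ for some $K$, so it does not depend on $\beta$. If $\mathcal B$ is $L$-Lipschitz on $U$, it holds with $\delta=\beta/(L+\beta)$. Sums and positive multiples of $\delta$-monotone maps are $\delta$-monotone.

**Lemma 1** (Kovalev). *For each $\delta\in(0,1]$ there is a homeomorphism $\eta$ of $[0,\infty)$ with the following property. If $F$ is $\delta$-monotone on $U(x_0,5r)$, then*
$$\|Fx-Fz\|\le\eta\Big(\frac{\|x-z\|}{\|y-z\|}\Big)\|Fy-Fz\|$$
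*for all $x,y,z$ within distance $2r$ of $x_0$ with $y\ne z$.*

*Proof.* For a nonconstant $\delta$-monotone map on a convex domain in $\mathbb R^n$, $n\ge2$, this inequality holds on every closed ball whose double lies in the domain, with $\eta$ depending only on $\delta$. See [10], quoted in this form in [11, Theorem 1.3]. In general, let $V$ be a finite-dimensional subspace of dimension at least two that contains $x_0,x,y,z,Fx,Fy,Fz$, and let $P_V$ be the orthogonal projection onto $V$. The map $P_VF$ is $\delta$-monotone and nonconstant on $V\cap U(x_0,5r)$, and it agrees with $F$ at $x,y,z$. ∎

For $w\in\mathcal H$ and $\lambda>0$, the *trial point* $v(\lambda)=J_{\lambda\mathcal A}(w-\lambda\mathcal Bw)$ is characterized by
$$\frac{w-v(\lambda)}\lambda-\mathcal Bw\in\mathcal Av(\lambda).\tag{5}$$
It equals $w$ if and only if $w=u^*$. The next lemma is standard [19]; see also [16, Lemma 2.1].

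**Lemma 2.** *Let $h(\lambda)=\|w-v(\lambda)\|$. Then $h(\lambda)$ is nondecreasing and $h(\lambda)/\lambda$ is nonincreasing. If $w\neq u^*$, then $\lambda\|\mathcal Bw-\mathcal Bv(\lambda)\|/h(\lambda)\to0$ as $\lambda\downarrow0$.*

*Proof.* From (5), monotonicity and the Cauchy–Schwarz inequality,
$$\Big(\frac{h(\lambda)}\lambda-\frac{h(\lambda')}{\lambda'}\Big)\big(h(\lambda)-h(\lambda')\big)\le0.$$
This gives the first assertion. As $\lambda\downarrow0$, $v(\lambda)$ tends to the projection $\bar w$ of $w$ onto $\overline{D(\mathcal A)}$ [5, Theorem 23.48]. If $\bar w\ne w$, then $h(\lambda)$ has a positive limit and $\mathcal Bv(\lambda)$ stays bounded. If $\bar w=w$, then $\lambda/h(\lambda)$ stays bounded and $\mathcal Bv(\lambda)\to\mathcal Bw$. The second assertion follows in both cases. ∎

## 3 Linear Convergence

**Assumption 1.** The parameters $s>0$, $\mu,\sigma\in(0,1)$ and $\gamma\in(0,2)$ are fixed. With $E:=(2-\gamma)/\gamma$, the fixed sequence $\{\vartheta_k\}$ satisfies
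$$0\le\vartheta_k\le\vartheta_{k+1}\le\vartheta<1,\qquad\vartheta(1+\vartheta)<E(1-\vartheta)^2.$$

**Algorithm 1** (inertial contraction-type method [4]). Choose $u_0=u_1\in\mathcal H$. For $k\ge1$, proceed as follows.

**Step 1.** Put $w_k=u_k+\vartheta_k(u_k-u_{k-1})$.

**Step 2.** Let $\lambda_k$ be the largest $\lambda\in\{s,s\mu,s\mu^2,\dots\}$ whose trial point at $w_k$ satisfies
$$\lambda\|\mathcal Bw_k-\mathcal Bv(\lambda)\|\le\sigma\|w_k-v(\lambda)\|,\tag{6}$$
and put $v_k=v(\lambda_k)$.

**Step 3.** Put $\phi_k=w_k-v_k-\lambda_k(\mathcal Bw_k-\mathcal Bv_k)$ and
$$u_{k+1}=w_k-\gamma\alpha_k\phi_k,\qquad\alpha_k=\frac{\langle w_k-v_k,\phi_k\rangle}{\|\phi_k\|^2}.$$
If $\phi_k=0$, then $w_k=v_k=u^*$, and we put $u_{k+1}=w_k$.

Step 2 terminates by Lemma 2. We drop the index when discussing a single step, and write $u^+$ for $u_{k+1}$.

**Lemma 3.** *For one step of Algorithm 1 at any point $w$:*

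(a) *$\phi/\lambda\in(\mathcal A+\mathcal B)v$, $\ \|\phi\|\le(1+\sigma)\|w-v\|$, and $\langle\phi,w-v\rangle\ge(1-\sigma)\|w-v\|^2$;*

(b) *$\gamma\frac{1-\sigma}{1+\sigma}\|w-v\|\le\|u^+-w\|\le\gamma\|w-v\|$, and $\|w-v\|\le\frac{1+\sigma}{1-\sigma}\|w-u^*\|$;*

(c) *$\|u^+-u^*\|^2\le\|w-u^*\|^2-E\|u^+-w\|^2$.*

*Proof.* We may assume $\phi\ne0$. Part (a) follows from (5) and (6). Monotonicity gives $\langle\phi,v-u^*\rangle\ge0$, that is,
$$\langle\phi,w-u^*\rangle\ge\langle\phi,w-v\rangle=\alpha\|\phi\|^2.$$
Together with (a) and $\|u^+-w\|=\gamma\langle\phi,w-v\rangle/\|\phi\|$, this gives (b). Expanding $\|w-\gamma\alpha\phi-u^*\|^2$ gives (c). ∎

The following error bound replaces the lower bound on the step sizes.

**Lemma 4.** *Let $\mathcal A\in\mathcal M_\beta$, let $F$ be $\delta$-monotone on $U(u^*,5r)$, and let $\|w-u^*\|\le r$. Then the point $v$ accepted in Step 2 satisfies*
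$$\|w-v\|\ge c_0\|w-u^*\|,\qquad c_0:=\min\Big\{\frac{s\beta}{2+s\beta},\ \frac\mu2,\ \frac\mu2\,\eta^{-1}\Big(\frac{\sigma\delta}2\Big)\Big\}.$$

*Proof.* Compare (5) with $-\mathcal Bu^*\in\mathcal Au^*$. By strong monotonicity, every trial point $v'=v(\lambda')$ satisfies
$$\Big\langle\frac{w-v'}{\lambda'}-(\mathcal Bw-\mathcal Bv'),\,v'-u^*\Big\rangle\ge\langle Fv'-Fu^*,v'-u^*\rangle\ge\beta\|v'-u^*\|^2.\tag{7}$$
If $\lambda=s$, then (6) and (7) give $\beta\|v-u^*\|\le2\|w-v\|/s$, and the claim follows.

Otherwise the step $\bar\lambda=\lambda/\mu$ was rejected. Put $\bar v=v(\bar\lambda)$. Lemma 2 gives $\|w-v\|\ge\mu\|w-\bar v\|$, so we are done if $\|w-\bar v\|\ge\frac12\|w-u^*\|$. In the remaining case,
$$\tfrac12\|w-u^*\|<\|\bar v-u^*\|\le2r.$$
We use (7), then the failure of (6), and then (4):
$$\delta\|F\bar v-Fu^*\|\le\frac{\|w-\bar v\|}{\bar\lambda}+\|\mathcal Bw-\mathcal B\bar v\|\le\frac2\sigma\|Fw-F\bar v\|.$$
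Since $F\bar v\neq Fu^*$, Lemma 1 with $(x,y,z)=(w,u^*,\bar v)$ yields $\|w-\bar v\|\ge\eta^{-1}(\sigma\delta/2)\|\bar v-u^*\|$. This completes the proof. ∎

Inertia is handled by the Lyapunov function of Alvarez and Attouch [2]; see [15] for related linear rates.

**Lemma 5.** *Let Assumption 1 hold.*

(a) *For all $k$, $\|w_k-u^*\|\le3(1-\vartheta)^{-1/2}\|u_1-u^*\|$.*

(b) *If $\|u_{k+1}-w_k\|\ge c\|w_k-u^*\|$ for all $k$, with $c>0$, then $\|u_k-u^*\|^2\le k\theta^{k-1}\|u_1-u^*\|^2$, where $\theta<1$ depends only on $c,E,\vartheta$.*

*Proof.* We treat both parts together, taking $c=0$ for (a). Choose $E'<E$ with $\rho':=E'(1-\vartheta)^2-\vartheta(1+\vartheta)>0$. Put
$$\rho=\vartheta(1+\vartheta)+E'\vartheta(1-\vartheta),\qquad\Gamma_k=\|u_k-u^*\|^2,\qquad d_k=\|u_k-u_{k-1}\|^2.$$
We have
$$\|w_k-u^*\|^2=(1+\vartheta_k)\Gamma_k-\vartheta_k\Gamma_{k-1}+\vartheta_k(1+\vartheta_k)d_k,$$
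$$\|u_{k+1}-w_k\|^2\ge(1-\vartheta)d_{k+1}-\vartheta(1-\vartheta)d_k.$$
Also $\|u_{k+1}-w_k\|^2\ge c^2\Gamma_{k+1}$, since $\|w_k-u^*\|^2\ge\Gamma_{k+1}$. Insert these relations in Lemma 3(c), writing $E=E'+(E-E')$. For $\varphi_k=\Gamma_k-\vartheta_k\Gamma_{k-1}+\rho d_k$, we obtain
$$\varphi_{k+1}\le\varphi_k-\rho'd_{k+1}-(E-E')c^2\Gamma_{k+1}\le\varphi_k-\kappa\varphi_{k+1},$$
where $\kappa=\min\{(E-E')c^2,\ \rho'/(1+\rho)\}$. Since $\varphi_1\le\Gamma_1$, it follows that
$$\Gamma_k\le\vartheta\Gamma_{k-1}+(1+\kappa)^{1-k}\Gamma_1.$$
Induction gives $\Gamma_k\le\Gamma_1/(1-\vartheta)$, which implies (a). It also gives (b) with $\theta=\max\{\vartheta,(1+\kappa)^{-1}\}$. ∎

**Theorem 1.** *Let Assumption 1 hold and let $\delta\in(0,1]$. There are $C>0$ and $q\in(0,1)$, depending only on $\delta,s\beta,\mu,\sigma,\gamma,\vartheta$, with the following property. If $\mathcal A\in\mathcal M_\beta$ and $F$ is $\delta$-monotone on the ball of radius $15(1-\vartheta)^{-1/2}\|u_1-u^*\|$ about $u^*$, then*
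$$\|u_k-u^*\|\le Cq^k\|u_1-u^*\|\qquad\forall k\ge1.\tag{8}$$

*Proof.* By Lemma 5(a), Lemma 4 applies at every $w_k$. By Lemma 3(b), the hypothesis of Lemma 5(b) holds with $c=c_0\gamma(1-\sigma)/(1+\sigma)$. ∎

## 4 Necessity of the Angle Condition

**Theorem 2.** *Let Assumption 1 hold, and suppose that $\mathcal B$ violates the angle condition on a convex set $U$. For every $N\ge1$ and $\varepsilon>0$ there exist $u_1\in U$ and a continuous operator $\mathcal A\in\mathcal M_\beta$, affine on each of two complementary half-spaces, such that*
$$0<\|u_1-u^*\|\le\operatorname{diam}U\qquad\text{and}\qquad\max_{k\le N}\|u_k-u_1\|\le\varepsilon\|u_1-u^*\|.$$

The idea is as follows. After rescaling, $\mathcal B$ acts at the two ends of a segment almost as a rotation, and we choose $\mathcal A$ to cancel this rotation. If the method still takes a long step, that step reveals additional structure of $\mathcal B$, and we rescale once more. In the new scale, a long step forces the step size to satisfy an equation. Since the step sizes lie on a geometric grid, one free parameter in $\mathcal A$ suffices to violate this equation. The last part is in the spirit of the resisting oracles of [17].

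### 4.1 Rescaling

A *frame* is a sequence $(c_m,p_m,r_m,S_m,e_m,n_m)$ in which $p_m\in\mathcal H$, the vectors $e_m,n_m$ are orthonormal, $r_m,S_m>0$, $S_m\to\infty$, and $c_m\pm r_me_m\in U$. It defines the monotone operators
$$\mathcal B_mu=\frac{\mathcal B(c_m+r_mu)-p_m}{r_mS_m}.$$
Call $(\zeta,\pi)\in\mathbb R^2$ *admissible* if there is a sequence $\varepsilon_m\to0$ such that
$$\langle\mathcal B_mu-\pi n_m,\,u-\zeta e_m\rangle\ge-\varepsilon_m(1+\|u\|+\|\mathcal B_mu\|)\qquad\forall u\in\mathcal H.\tag{9}$$
Since $e_m\perp n_m$, the left side is affine in $(\zeta,\pi)$. Hence one sequence $\varepsilon_m$ serves for the convex hull of any finite set of admissible points. Admissibility persists along subsequences.

**Lemma 6.**

(a) *If $x_m-\zeta e_m\to0$ and $\mathcal B_mx_m-\pi n_m\to0$ for some points $x_m$, then $(\zeta,\pi)$ is admissible.*

(b) *If the angle condition fails on $U$, there is a frame for which $\pm(1,1)$ are admissible.*

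(c) *If $\pm(1,1)$ and $(0,z)$, with $z>0$, are admissible for some frame, then there is a frame for which all four points $(\pm1,\pm1)$ are admissible.*

*Proof.* (a) Expand the inequality $\langle\mathcal B_mu-\mathcal B_mx_m,u-x_m\rangle\ge0$.

(b) Choose distinct points $c_m\pm r_me_m\in U$, with $\|e_m\|=1$, at which $F$ violates $(1/m)$-monotonicity, $m\ge2$. Write
$$\mathcal B(c_m\pm r_me_m)=p_m\pm r_m(b_me_m+S_mn_m),$$
where $n_m\perp e_m$ is a unit vector and $S_m\ge0$. Monotonicity gives $b_m\ge0$, and the violation means that $S_m>\sqrt{m^2-1}\,(b_m+\beta)$. Thus $S_m\to\infty$ and $\mathcal B_m(\pm e_m)\mp n_m\to0$. Now apply (a).

(c) The triangle with the three given vertices contains a square $(\zeta_0,\pi_0)+[-h,h]^2$ with $h>0$ and $|\zeta_0|+h\le1$. Replace $c_m,p_m,r_m$ by
$$c_m+r_m\zeta_0e_m,\qquad p_m+r_mS_m\pi_0n_m,\qquad hr_m.$$
This is again a frame, and its operators are $u\mapsto h^{-1}(\mathcal B_m(\zeta_0e_m+hu)-\pi_0n_m)$. Inequality (9) at $(\zeta_0+h\zeta,\pi_0+h\pi)$ becomes (9) at $(\zeta,\pi)$, with $\varepsilon_m$ multiplied by a constant. ∎

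### 4.2 Test operators

Fix a frame and a sequence $\varepsilon_m\to0$ for which (9) holds at $\pm(1,1)$. Discarding finitely many indices, choose $\tau_m\in(0,1]$ such that
$$\tau_m\to0,\qquad\varepsilon_m/\tau_m\to0,\qquad S_m\tau_m\ge\beta,\qquad sS_m\tau_m\in\mu^{\mathbb Z}.\tag{10}$$
For example, take the least $\tau_m\ge\max\{\sqrt{\varepsilon_m},\beta/S_m\}$ with the last property.

For parameters $t\in[0,1]$ and $a\in(0,\frac14]$, put
$$\xi(z)=z-\tfrac12+t\max\{z-a,0\}.$$
The slopes of $\xi$ lie in $[1,2]$, and its zero $z^*$ lies in $[\frac14,\frac12]$. With $Q_mu=u-\langle u,e_m\rangle e_m$, define
$$\mathcal A_mu=\langle u,n_m\rangle e_m-\langle u,e_m\rangle n_m+Q_mu+\tau_m\xi(\langle u,e_m\rangle)e_m,\qquad T_m=\mathcal A_m+\mathcal B_m.\tag{11}$$
The first two terms form a skew operator. Hence $\mathcal A_m$ is $\tau_m$-strongly monotone and continuous, and $\|\mathcal A_mu\|\le4\|u\|+1$.

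The formula $\mathcal A(c_m+r_mu)=r_mS_m\mathcal A_mu-p_m$ defines an operator $\mathcal A\in\mathcal M_\beta$ of the form required in Theorem 2. The substitution $u\mapsto c_m+r_mu$ turns Algorithm 1 for $(\mathcal A_m,\mathcal B_m)$, with initial step $sS_m$, into Algorithm 1 for $(\mathcal A,\mathcal B)$, with initial step $s$. We call the former the *rescaled method*. Lemma 3 applies to it with the same constants. By (10), its step sizes satisfy $\lambda\tau_m\in\mu^{\mathbb Z}$.

Let $|\zeta|\le1$ and $z=\langle u,e_m\rangle$. The skew part of $\mathcal A_m$ maps $\zeta e_m$ to $-\zeta n_m$. Therefore
$$\langle T_mu,u-\zeta e_m\rangle=\langle\mathcal B_mu-\zeta n_m,u-\zeta e_m\rangle+\|Q_mu\|^2+\tau_m\xi(z)(z-\zeta),\tag{12}$$
and (9) gives
$$\|Q_mu\|^2+\tau_m\xi(z)(z-\zeta)\le\langle T_mu,u-\zeta e_m\rangle+5\varepsilon_m(1+\|u\|+\|T_mu\|).\tag{13}$$
Apply (13) with $\zeta=z^*$ to the zero $u_m^*$ of $T_m$. We obtain $\tau_m\|u_m^*-z^*e_m\|^2\le5\varepsilon_m(1+\|u_m^*\|)$, and so
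$$u_m^*-z^*e_m\to0.\tag{14}$$

**Lemma 7.** *Fix $(t,a)$. Let $w_m\to0$, and let $\lambda_m,v_m$ be the output of Step 2 of the rescaled method at $w_m$. Suppose that $v_m\not\to0$. Then there are $z\in(0,\frac12]$ and $\ell\in\mu^{\mathbb Z}\cup\{0\}$ such that, along a subsequence,*
$$v_m-ze_m\to0,\qquad\mathcal B_mw_m-zn_m\to0,\qquad\frac1{\lambda_m\tau_m}\to\ell.\tag{15}$$
*If (9) holds with the chosen $\varepsilon_m$ at all four points $(\pm1,\pm1)$, then along this subsequence we also have*
$$\frac{\langle\mathcal B_mw_m,e_m\rangle}{\tau_m}\to-\xi(z)-\ell z.\tag{16}$$

*Proof.* By Lemma 3 and (14), the sequences $v_m$ and $\phi_m=\lambda_mT_mv_m$ are bounded. Pass to a subsequence on which $\|v_m\|$ is bounded away from zero and $z_m:=\langle v_m,e_m\rangle$ tends to a limit $z$. By Lemma 3(a), there is $\theta>0$ such that, for large $m$,
$$\langle\phi_m,v_m\rangle=\langle\phi_m,w_m\rangle-\langle\phi_m,w_m-v_m\rangle\le-2\theta.$$
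Use (13) with $\zeta=0$ and $u=v_m$. For large $m$ the term $5\varepsilon_m\|\phi_m\|/\lambda_m$ is at most $\theta/\lambda_m$, so
$$\|Q_mv_m\|^2+\frac\theta{\lambda_m}+\tau_m\xi(z_m)z_m\le o(\tau_m).$$
Consequently $Q_mv_m\to0$, $\ 1/\lambda_m=O(\tau_m)$ and $\xi(z)z\le0$. Since $v_m$ stays away from zero, $z\ne0$, and hence $0<z\le z^*\le\frac12$. A further subsequence gives the limit $\ell$.

Both $T_mv_m$ and, by (6), $\mathcal B_mw_m-\mathcal B_mv_m$ are $O(\tau_m)$. From (11), $\mathcal A_mv_m+zn_m\to0$. Thus $\mathcal B_mv_m-zn_m\to0$, and (15) follows.

For the second assertion, put $b_m=\langle\mathcal B_mv_m,e_m\rangle$ and $y_m=\langle v_m,n_m\rangle$. Since $v_m$ and $\mathcal B_mv_m$ are bounded, (9) at the four points gives
$$|b_m|+|y_m|\le\langle\mathcal B_mv_m,v_m\rangle+o(\tau_m).$$
We have $\langle T_mv_m,e_m\rangle=b_m+y_m+\tau_m\xi(z_m)$ and $\langle T_mv_m,Q_mv_m\rangle=o(\tau_m)$. Hence (12) with $\zeta=0$ gives
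$$\langle\mathcal B_mv_m,v_m\rangle\le\langle T_mv_m,v_m\rangle-\tau_m\xi(z_m)z_m=z_m(b_m+y_m)+o(\tau_m).$$
Because $z_m\to z\in(0,\frac12]$, the last two displays force $y_m=o(\tau_m)$. Finally, the $e_m$-component of (5) reads
$$\langle\mathcal B_mw_m,e_m\rangle=\frac{\langle w_m,e_m\rangle-z_m}{\lambda_m}-y_m-\tau_m\xi(z_m).$$
Dividing by $\tau_m$ proves (16). ∎

### 4.3 Proof of Theorem 2

Run the rescaled method from $u_0=u_1=0$, and denote its points by $u_{j,m},w_{j,m},v_{j,m}$. Call $(t,a)$ *$k$-stalling* along an infinite index set $M$ if $v_{j,m}\to0$ along $M$ for all $1\le j\le k$. By Lemma 3(b) and induction, this implies $u_{j,m}\to0$ and $w_{j,m}\to0$ along $M$ for all $j\le k+1$.

It suffices to find a frame with an $N$-stalling pair. Indeed, (14) gives $\|u_m^*\|\to z^*\in[\frac14,\frac12]$. The theorem then holds with $u_1=c_m$ for large $m\in M$.

*Step 1: improving the frame.* Take the frame of Lemma 6(b) and the pair $(0,\frac14)$. If this pair is $N$-stalling, we are done. Otherwise apply Lemma 7 at the first $j$ for which $v_{j,m}\not\to0$. By (15) and Lemma 6(a), a point $(0,z)$ with $z>0$ is admissible along a subsequence.

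Lemma 6(c) now provides a frame for which all four points $(\pm1,\pm1)$ are admissible. We use this frame from now on, with a common $\varepsilon_m$ for the four points and with $\tau_m$ chosen anew. Thus (16) is available.

*Step 2: stalling runs coincide.* We claim that two pairs $(t,a)$ and $(t',a')$ that are $k$-stalling along $M$ produce the same $u_{1,m},\dots,u_{k+1,m}$ for all large $m\in M$.

Suppose the runs agree up to $u_{j,m}$, where $j\le k$, so that they have the same $w_{j,m}$. The two test operators coincide on the half-space $\langle u,e_m\rangle\le\min\{a,a'\}$. For large $m$, this half-space contains both accepted points. By (5), the point accepted in either run is then also the trial point of the other run for the same step size, and it passes (6) there. Each run takes the largest step size that passes. So the step sizes, the accepted points and the points $u_{j+1,m}$ agree. The claim follows by induction on $j$.

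*Step 3: choosing the parameters.* We prove the following statement by induction on $k\ge0$.

> There are an infinite set $M_k$ and a number $a_k\in(0,\frac14]$ such that, for each $a\in(0,a_k]$, the pair $(t,a)$ is $k$-stalling along $M_k$ for all but countably many $t\in[0,1]$.

The case $k=0$ is trivial. Assume the statement for $k$. Fix one $k$-stalling pair and put $w_m=w_{k+1,m}$, so that $w_m\to0$ along $M_k$. Choose an infinite set $M_{k+1}\subset M_k$ along which the limits
$$\bar z=\lim\,\langle\mathcal B_mw_m,n_m\rangle,\qquad\bar b=\lim\frac{\langle\mathcal B_mw_m,e_m\rangle}{\tau_m}$$
exist in $[-\infty,\infty]$. Put $a_{k+1}=\min\{a_k,\bar z/2\}$ if $\bar z>0$, and $a_{k+1}=a_k$ otherwise.

Fix $a\le a_{k+1}$. Suppose that $(t,a)$ is $k$-stalling along $M_k$ but not $(k+1)$-stalling along $M_{k+1}$. By Step 2, its $(k+1)$-st step starts at the same point $w_m$ for all large $m$. Lemma 7 shows that $\bar z=z\in(0,\frac12]$, so that $a<\bar z$, and that
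$$\bar b=\tfrac12-(1+\ell)\bar z-t(\bar z-a)\qquad\text{for some }\ell\in\mu^{\mathbb Z}\cup\{0\}.$$
The numbers $\bar b$ and $\bar z$ do not depend on $t$. Hence only countably many $t$ satisfy this relation. This completes the induction, and the case $k=N$ proves the theorem. ∎

### 4.4 The characterization

**Theorem 3.** *Let $\dim\mathcal H\ge2$, let $\mathcal B$ be monotone and continuous, let $\beta>0$, and let Assumption 1 hold. The following statements about Algorithm 1 are equivalent.*

(i) *$\mathcal B$ satisfies (3) on $\mathcal H$ for some $K$.*

(ii) *There are $C>0$ and $q\in(0,1)$ such that (8) holds for all $\mathcal A\in\mathcal M_\beta$ and all $u_1\in\mathcal H$.*

(iii) *There are $N\ge1$ and $\varepsilon>0$ such that $\max_{k\le N}\|u_k-u_1\|\ge\varepsilon\|u_1-u^*\|$ for all $\mathcal A\in\mathcal M_\beta$ and all $u_1\in\mathcal H$.*

*The equivalence also holds on bounded sets. In that version, (i) is required on each ball $U(0,R)$, and (ii) and (iii) are required whenever $u_1,u^*\in U(0,R)$, for every $R>0$ and with constants depending on $R$.*

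*Proof.* In both versions, Remark 1 and Theorem 1 show that (i) implies (ii). Choosing $N$ with $Cq^N\le\frac12$ shows that (ii) implies (iii). If (i) fails, then Theorem 2, with $U=\mathcal H$ or $U=U(0,R)$, shows that (iii) fails. In the second case the points $u_1,u^*$ that it provides lie in $U(0,3R)$. ∎

**Remark 2.**

(a) The proofs use Step 3 of the algorithm only through Lemma 3(b) and (c). For Tseng's update $u^+=w-\phi$, we have $(1-\sigma)\|w-v\|\le\|u^+-w\|\le2\|w-v\|$ and
$$\|u^+-u^*\|^2\le\|w-u^*\|^2-(1-\sigma^2)\|w-v\|^2.$$
Hence Theorems 1–3 hold for (2) and its inertial version, with $E=(1-\sigma)/(1+\sigma)$ in Assumption 1.

(b) Condition (i) involves neither $\beta$ nor the parameters of the method. So if (ii) holds for one choice of them, it holds for every choice allowed by Assumption 1.

(c) Theorem 3 concerns guarantees that are uniform in $\mathcal A$. An individual problem may still be solved at a linear rate when (3) fails.

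## 5 The Optimal Linear Factor

The constants in Theorem 1 involve Kovalev's function $\eta$ and are not explicit. A two-sided line search gives an explicit factor, which is optimal in the limit $\omega\to0$ of the tolerance below. The method uses $\beta$ but not $\delta$.

**Algorithm 2.** Fix $\omega\in(0,1)$ and $u_0\in\mathcal H$. Given $u_k\ne u^*$, let $v(\lambda)$ be the trial point at $u_k$, and put
$$d=(\beta+1/\lambda)(u_k-v(\lambda)),\qquad f=Fu_k-Fv(\lambda),\qquad\chi(\lambda)=\frac{\|f\|^2}{\langle f,d\rangle}.$$
Find $\lambda$ with $|\chi(\lambda)-1|\le\omega$ by bisection. Put $u_{k+1}=v(\lambda)$ and $g_{k+1}=d-f$.

**Theorem 4.** *Let $\delta\in(0,1)$.*

(a) *If $F$ is $\delta$-monotone on $\mathcal H$ and $\mathcal A\in\mathcal M_\beta$, then every search in Algorithm 2 terminates, $g_k\in(\mathcal A+\mathcal B)u_k$, and*
$$\beta\|u_k-u^*\|\le\|g_k\|\le\big(1-(1-\omega^2)\delta^2\big)^{(k-1)/2}\|g_1\|\qquad\forall k\ge1.$$

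(b) *There is such a problem in $\ell^2$ for which every point obtained from $0$ by linear combinations, resolvents of $\mathcal A$ and $k$ evaluations of $\mathcal B$ has distance at least $(1-\delta^2)^{(k+1)/2}\|u^*\|$ from $u^*$. On this problem, Algorithm 2 with $u_0=0$ satisfies $\|u_k-u^*\|\ge(1-\delta^2)^{k/2}\|u^*\|$.*

*Proof.* (a) The function $\chi$ is continuous, and
$$\frac{\lambda\beta}{1+\lambda\beta}\le\frac{\|f\|}{\|d\|}\le\chi(\lambda)\le\frac{\|f\|}{\delta\|d\|}.$$
Thus $\chi(1/(\omega\beta))>1-\omega$, while $\chi(\lambda)\to0$ as $\lambda\downarrow0$ by (4) and Lemma 2. So bisection terminates.

Inclusion (5) gives $g_{k+1}\in(\mathcal A+\mathcal B)u_{k+1}$, and strong monotonicity gives $\beta\|u_{k+1}-u^*\|\le\|g_{k+1}\|$. For $k\ge1$, comparing (5) with $g_k-\mathcal Bu_k\in\mathcal Au_k$ yields $\|d\|\le\|g_k\|$. Therefore
$$\|g_{k+1}\|^2=\|d\|^2-\chi(2-\chi)\frac{\langle f,d\rangle^2}{\|f\|^2}\le\big(1-(1-\omega^2)\delta^2\big)\|g_k\|^2.$$

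(b) We use the standard shift construction; compare [18]. Let $q=\sqrt{1-\delta^2}$, let $S$ be the right shift, and let $e_1,e_2,\dots$ be the coordinate vectors. Put
$$F=\frac\beta{1-q}(I-qS),\qquad\mathcal Au=\beta u-\frac\beta{1-q}e_1.$$
Then $\mathcal B=F-\beta I$ is monotone. Since $\|qSx\|=q\|x\|$, the angle between $x$ and $Fx$ is at most $\arcsin q$, so $F$ is $\delta$-monotone. The solution is $u^*=(1,q,q^2,\dots)$.

After $k$ evaluations of $\mathcal B$, all available points lie in the span of $e_1,\dots,e_{k+1}$. In Algorithm 2, the point $u_k$ lies in the span of $e_1,\dots,e_k$. The distance from $u^*$ to the span of $e_1,\dots,e_j$ is $q^j\|u^*\|$, which proves both bounds. ∎

Part (a) counts iterations, each of which contains a one-dimensional search. For linear operators, the factor $\sqrt{1-\delta^2}$ is the operator sine of Gustafson [8].

## 6 Examples

**Example 1** (linear convergence for a nowhere Lipschitz operator). Let $0<\nu<1$ and $G(u)=\|u\|^{\nu-1}u$, with $G(0)=0$. At $u\ne0$, the derivative $G'(u)$ is self-adjoint with eigenvalues $\nu\|u\|^{\nu-1}$ and $\|u\|^{\nu-1}$. Hence $\langle G'(u)x,x\rangle\ge\nu\|G'(u)x\|\,\|x\|$. Integration along segments shows that $G$ is $\nu$-monotone.

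Let $\{x_j\}$ be dense in a separable space $\mathcal H$, and put
$$\mathcal Bu=\sum_{j\ge1}\frac{G(u-x_j)}{2^j(1+\|x_j\|)}.$$
The series converges uniformly on bounded sets, so $\mathcal B$ is continuous, and $F$ is $\nu$-monotone by Remark 1. Theorem 1 gives global linear convergence for every $\mathcal A\in\mathcal M_\beta$. On the other hand,
$$\langle\mathcal Bu-\mathcal Bx_j,u-x_j\rangle\ge\frac{\|u-x_j\|^{1+\nu}}{2^j(1+\|x_j\|)}.$$
So $\mathcal B$ is not Lipschitz on any ball, and the linear rates of [7, 13, 19] do not apply.

**Example 2** (coordinatewise singularities). In $\mathbb R^d$, $d\ge2$, let
$$\mathcal Bx=Mx+p+(b_1(x_1),\dots,b_d(x_d)),$$
where $M$ is a monotone matrix, $p\in\mathbb R^d$, and the functions $b_i$ are continuous and nondecreasing. We claim that the angle condition holds on bounded sets if and only if every $b_i$ is locally Lipschitz.

Sufficiency follows from Remark 1. Conversely, suppose that $b_1$ has difference quotients $L_m\to\infty$ over subintervals of length $h_m$ of a bounded interval. Then $L_mh_m$ is bounded, so $\sqrt{L_m}\,h_m\to0$. Let the first coordinate of $x$ be the left end of the $m$-th subinterval. Fix the other coordinates, with $b_2$ differentiable at $x_2$, and put $y=x+(h_m,\sqrt{L_m}\,h_m,0,\dots,0)$. Then
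$$\|Fy-Fx\|\,\|y-x\|\sim L_m^{3/2}h_m^2,\qquad\langle Fy-Fx,y-x\rangle=O(L_mh_m^2),$$
so the angle condition fails on a bounded set.

In particular, Theorem 2 applies to least squares with the penalty $\sum_i|x_i|^\alpha$, $1<\alpha<2$, which is a test problem in [4]. For the radial penalty $\|x\|^\alpha$, whose gradient has the same Hölder exponent, Theorem 1 applies instead.

**Example 3** (a single problem without linear convergence). Identify $\mathbb R^2$ with $\mathbb C$. Put $L(r)=\max\{\log(1/r),0\}$ and $Gx=iL(|x|)x$, with $G0=0$. For $|x|\ge|y|>0$ we have $|y|\big(L(|y|)-L(|x|)\big)\le|x|-|y|$. Hence, whenever $|x|\ge|y|$ and $x\ne0$,
$$|Gx-Gy-iL(|x|)(x-y)|\le|x-y|.$$
It follows that $\mathcal B=I+G$ is monotone and continuous, and that $\mathcal A=(1+\beta)I-G$ belongs to $\mathcal M_\beta$. Moreover $\mathcal A+\mathcal B=(2+\beta)I$, so $u^*=0$.

Consider a step at $w\ne0$, and put $R=\max\{|w|,|v|\}$. By Lemma 3 and (6), $R\le2|w|/(1-\sigma)$ and
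$$(L(R)-1)|w-v|\le|\mathcal Bw-\mathcal Bv|\le\frac\sigma{1-\sigma}\frac{|\phi|}\lambda=\frac{\sigma(2+\beta)}{1-\sigma}|v|.$$
Thus $|u_{k+1}-w_k|\le\varepsilon_k|w_k|$, where $\varepsilon_k=O\big(1/\log(1/|w_k|)\big)$ for small $w_k$.

Let $u_1\neq0$ be small. By Lemma 5(a), all $\varepsilon_k$ are then uniformly small. Put $\rho_k=|u_{k+1}-u_k|/|u_k|$, so that $\rho_0=0$. If $\rho_{k-1}\le(1-\vartheta)/2$, then $u_k\ne0$ and
$$\rho_k\le\frac{2\vartheta}{1+\vartheta}\rho_{k-1}+2\varepsilon_k.$$
For small enough $u_1$, induction shows that $\rho_k\le(1-\vartheta)/2$ for all $k$. If $u_k\to0$, then $\varepsilon_k\to0$, so $\rho_k\to0$ and $|u_{k+1}|/|u_k|\to1$. Hence the sequence does not converge linearly.

We also have $\inf_k\lambda_k=0$, since otherwise (7) and Lemma 5(b) would give a linear rate. So the step size bound in [4, Section 3] and the linear rate in [4, Section 4] need a hypothesis beyond continuity.

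## 7 Conclusion

For the inertial contraction-type method and for Tseng's method, the angle condition (3) is necessary and sufficient for linear convergence uniformly over $\mathcal M_\beta$. There is no intermediate behaviour: without (3), no fixed number of iterations guarantees any fixed amount of relative progress. Under (3), a two-sided line search comes arbitrarily close to the optimal factor $\sqrt{1-\delta^2}$ per iteration. We do not know whether the number of iterations that Algorithm 1 itself needs to halve the error is bounded by a polynomial in $1/\delta$.
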